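\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,vmargin={2.5cm,2.5cm},hmargin={2cm,2cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\bf Pointwise expansion to all orders of the expected spectral measure of diluted Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
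\maketitle

\begin{abstract}
We study Hermitian matrices of size $n$ with independent sub-Gaussian entries carried by the Erd\H{o}s--R\'enyi graph of fixed mean degree $c>0$. We assume either that the diagonal entries have a smooth positive density with polynomially bounded logarithmic derivatives, or that the diagonal vanishes and the edge weights have such a density. In the second case the energy $0$ is excluded. We prove that the density of the expected spectral measure has an asymptotic expansion to every order in $1/n$, locally uniformly in the energy and with all its derivatives. The coefficients are smooth functions determined by the expansion of the moments. Under the same assumptions we prove a local law, in $L^1$ and on compact sets of energies, for intervals of any length much larger than $1/n$. Both results hold for every $c$ and every strength of the disorder.
\end{abstract}

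\noindent{\bf MSC 2020 Classification:} 60B20, 05C80, 82B44.\\
\noindent{\bf Keywords:} Sparse random matrices; moments method; finite size corrections; local law.

\section{Introduction and main results}

Fix $c>0$ and let $n>c$ be an integer. A diluted Wigner matrix is a Hermitian matrix $X=X^{(n)}$ of size $n$ with entries
\begin{equation}
\label{eq:model}
X_{i,i}=V_i,\qquad X_{i,j}=\overline{X_{j,i}}=\xi_{i,j}W_{i,j}\quad (i<j),
\end{equation}
where all the variables $V_i$, $\xi_{i,j}$, $W_{i,j}$ are independent. The $\xi_{i,j}$ are Bernoulli variables with parameter $c/n$. The $V_i$ are copies of a real variable $V$. The $W_{i,j}$ are copies of a real or complex variable $W$, which is almost surely nonzero and has the same law as $\overline W$. The laws of $V$ and $W$ do not depend on $n$ and need not be centered. Throughout the paper they are sub-Gaussian: $\EE e^{aV^2}+\EE e^{a|W|^2}<\infty$ for some $a>0$.

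Call a real (respectively complex) random variable \emph{regular} if it has a density $e^{-U}$ on $\RR$ (respectively $\mathbb C$), where $U$ is smooth and each of its derivatives grows at most polynomially. We treat two cases, each with its set $\cE$ of energies:
\begin{itemize}
\item {\bf Diagonal case:} $V$ is regular, and $\cE=\RR$.
\item {\bf Off-diagonal case:} $V=0$, $W$ is regular, and $\cE=\RR\setminus\{0\}$.
\end{itemize}
The first case contains the Anderson model on the Erd\H{o}s--R\'enyi graph ($W=1$) with a Gaussian potential of any positive variance. The second contains the diluted GOE and GUE, and the adjacency matrix with an arbitrarily small Gaussian noise on its edges.

We are interested in the spectral measure and its expected moments,
\[
\mu_n=\frac1n\sum_{\lambda\in\mathrm{Sp}(X^{(n)})}\delta_\lambda,
\qquad m_k(n)=\EE\left[\int x^k\,d\mu_n(x)\right].
\]
Each $m_k(n)$ is a polynomial in $1/n$, see \eqref{eq:Pk}, and we write $m_k^{(j)}$ for its coefficient of order $j$. Our main result says that this expansion of the moments is in fact an expansion of the density.

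\begin{theorem}
\label{thm:main}
In the diagonal case and in the off-diagonal case, the restriction of $\EE\mu_n$ to $\cE$ has a smooth density $\rho_n$. There are smooth functions $\nu_0,\nu_1,\dots$ on $\cE$ such that, for every compact interval $J\subset\cE$ and all integers $r\geq1$ and $m\geq 0$,
\begin{equation}
\label{eq:main}
\Big\|\rho_n-\sum_{j=0}^{r-1}\frac{\nu_j}{n^j}\Big\|_{C^m(J)}=O\left(\frac1{n^r}\right).
\end{equation}
The function $\nu_j$ is the restriction to $\cE$ of the tempered distribution with Fourier transform
\begin{equation}
\label{eq:nuhat}
\widehat\nu_j(t)=\sum_{k\geq0}m_k^{(j)}\frac{(\ii t)^k}{k!}.
\end{equation}
\end{theorem}

The second result concerns the random measure $\mu_n$ itself.

\begin{theorem}
\label{thm:local}
In the same two cases, for every compact interval $J\subset\cE$ there are $C,\kappa>0$ such that, for every $n$ and every interval $I\subset J$ of length $|I|>0$,
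\[
\EE\left|\mu_n(I)-\int_I\nu_0(x)\,dx\right|\leq\frac{C\,|I|}{(n|I|)^{\kappa}}.
\]
\end{theorem}

\begin{remark}
By \eqref{eq:main}, all the corrections are signed measures on $J$ and the expansion holds there in total variation. The function $\nu_0$ is positive on $\cE$, because of isolated vertices in the diagonal case and of isolated edges in the off-diagonal case. Hence $\mu_n(I)/\int_I\nu_0\to1$ in $L^1$ as soon as $n|I|\to\infty$. This scale is optimal, since $n\mu_n(I)$ is an integer.

We claim no uniformity when $J$ goes to infinity, or approaches $0$ in the off-diagonal case, where $\EE\mu_n$ has an atom. Some regularity is needed: for $V=0$ and $W=1$ the measure $\EE\mu_n$ is purely atomic. For that matrix we only obtain the expansion of the Fourier transform in Proposition \ref{prop:low}.
\end{remark}

\bigskip

Let us compare these statements with earlier work. For Wigner matrices, Enriquez and M\'enard \cite{EM} identified the term of order $1/n$ in $m_k(n)$ as the $k$-th moment of an explicit signed measure. It depends on the fourth moment $\alpha$ of the off-diagonal entries and on the variance $s^2$ of the diagonal ones. Khorunzhy, Khoruzhenko and Pastur \cite{KKP} had expanded the Stieltjes transform away from the real line. Neither statement gives the density, and for Wigner matrices the analogue of \eqref{eq:main} is false: for the GUE the signed measure vanishes, whereas the density has an oscillating term of order $1/n$ \cite{GFF}. The matrices \eqref{eq:model} correspond to the regime where $\alpha/n$, and in the diagonal case $s^2/n$, are of order one. Theorem \ref{thm:main} shows that in this regime no oscillation survives at any order, and that the corrections have no singularity in $\cE$ like the atoms at $\pm2$ in \cite{EM}.

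For fixed $c$, the weak convergence of $\mu_n$ is classical \cite{KSV,BL}, and the limit for the adjacency matrix was expanded in $1/c$ in \cite{EM2}. The correction of order $1/n$ was computed for random regular graphs, by the replica method, in \cite{MPL}. Expansions to all orders against smooth test functions were obtained for random permutations and Gaussian matrices by Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV,CGV}. Their coefficients are distributions, with a bound on the order that grows with $j$. We do not know of an earlier pointwise expansion, even to first order, for a disordered matrix with bounded mean degree. On the infinite regular tree, smoothness of the density of states is proved in \cite{AK,DK,K} for laws close to the Cauchy law or at strong disorder. An expansion in a different parameter, the density of finite graphs sprinkled on a fixed graph, is studied by Knowles and Polzer \cite{KP}.

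Local laws near the scale $1/n$ are known for Erd\H{o}s--R\'enyi graphs with diverging mean degree \cite{EKYY,ADK}, see also \cite{Bulk}, and for regular graphs of fixed degree without disorder \cite{BHY}. For our matrices both localized and extended eigenvectors are expected \cite{MF}. The proofs below do not distinguish between the two, so both theorems apply across any mobility edge.

\bigskip

Section \ref{sec:main} proves Theorem \ref{thm:main}. Low frequencies of $\EE\mu_n$ are handled by counting closed paths and by the polynomial method of \cite{CGTV}. The main point is that frequencies above $n^\varepsilon$ are negligible. This comes from the paths of two vertices that hang from the graph. Integrating them out gives each remaining vertex an effective potential whose law dominates a multiple of the Cauchy law. As in Lloyd's model \cite{Ll}, this plays the role of an imaginary part of the energy, and it lets us continue the expected counting function across the real line. Section \ref{sec:local} proves Theorem \ref{thm:local}. There the same lower bound shows that the resolvent recursion, acting on laws, is a holomorphic contraction.

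\section{Proof of Theorem \ref{thm:main}}
\label{sec:main}

The letters $C$ and $a$ denote large and small positive constants that may change from line to line. They may depend on $c$, on the laws of the entries, on $J$, and on fixed exponents and cutoff functions. The open upper half-plane is denoted by $\HH$.

We group the words $i_1\dots i_ki_1$ appearing in $\Tr X^k$ into classes modulo relabeling of the letters. A class $\omega$ spans a connected graph rooted at $i_1$, from which we discard the loops. Let $v$ and $e$ be its numbers of vertices and edges, and put $g=e-v+1\geq0$. Let $W_\omega$ be the product of the entries along the word when all the $\xi_{i,j}$ equal $1$. Then $m_k(n)=P_k(1/n)$, where $P_0=1$ and
\begin{equation}
\label{eq:Pk}
P_k(x)=\sum_\omega c^e\,\EE[W_\omega]\,x^g\prod_{l=1}^{v-1}(1-lx)
\end{equation}
has degree at most $k$. For instance, the first correction comes from graphs with one cycle and from trees:
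\[
m_k^{(1)}=\sum_{\omega:\,g=1}c^e\,\EE[W_\omega]-\sum_{\omega:\,g=0}\binom v2c^e\,\EE[W_\omega].
\]

\subsection{Low frequencies}

\begin{proposition}
\label{prop:low}
Let $V$ and $W$ be sub-Gaussian, not necessarily regular. The series \eqref{eq:nuhat} converge, $|\widehat\nu_j(t)|\leq C_j(1+|t|)^{8j}$, and for all $t\in\RR$, $r\geq1$ and $n>c$,
\[
\Big|\int e^{\ii tx}\,d\EE\mu_n(x)-\sum_{j<r}\frac{\widehat\nu_j(t)}{n^j}\Big|\leq C_r\frac{(1+|t|)^{8r}}{n^r}.
\]
\end{proposition}

\begin{proof}
We first show that, for $k\geq1$,
\begin{equation}
\label{eq:Pbound}
|P_k(x)|\leq(C_0k)^{k/2}\qquad\text{for complex }|x|\leq\frac1{2k^2}.
\end{equation}
Choosing a spanning tree and then $g$ more edges, we see that there are at most $4^vk^{2g}$ rooted graphs with given $v\leq k$ and $g$, up to isomorphism. For one such graph, the sum of $|W_\omega|$ over the classes that span it is at most the $k$-th power of the Hilbert--Schmidt norm of the matrix carried by the graph. The square of this norm is a sum of at most $2k$ independent variables with an exponential moment, so this power has expectation at most $(Ck)^{k/2}$. The product in \eqref{eq:Pk} has modulus at most $2$, and summing over $v$ and $g$ gives \eqref{eq:Pbound}.

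Let $q$ be the smallest even integer larger than $4e^2C_0t^2+c+2$. Put $Q_k(x)=(\ii t)^kP_k(x)/k!$. For $k\geq q$ we have $|Q_k|\leq2^{-k}$ on the disc in \eqref{eq:Pbound}. By Taylor's inequality for the exponential, for every even $q'\geq q$,
\begin{equation}
\label{eq:taylor}
\Big|\int e^{\ii tx}\,d\EE\mu_n(x)-\sum_{k<q'}Q_k(1/n)\Big|\leq2^{-q'}\qquad\text{if }n\geq2q'^2.
\end{equation}
In particular $Q=\sum_{k<q}Q_k$ satisfies $|Q(1/n)|\leq2$ for all $n\geq2q^2$. Let $\|\cdot\|$ be the uniform norm on $[0,1/(2q^2)]$. Markov's inequality for polynomials gives $\|Q'\|\leq4q^4\|Q\|$. Every point of this interval is within $1/(8q^4)$ of a point $1/n$ of the interval. Hence $\|Q\|\leq2+\|Q\|/2$, and
\[
\|Q^{(j)}\|\leq4\,(4q^4)^j\qquad(j\geq0).
\]
For $k\geq q$, Cauchy's estimate bounds the coefficient of $x^j$ in $Q_k$ by $2^{-k}(2k^2)^j$. This proves the convergence of \eqref{eq:nuhat} and the bound on $\widehat\nu_j$.

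If $n<4q^2$, the last claim follows from that bound. Otherwise use \eqref{eq:taylor} with the largest even $q'$ such that $4q'^2\leq n$. At $x=1/n$, the Taylor remainder of order $r$ is at most $4(4q^4/n)^r$ for $Q$, and at most $2^{1-k}(2k^2/n)^r$ for $Q_k$ when $q\leq k<q'$. The error $2^{-q'}$ and the terms $k\geq q'$ of \eqref{eq:nuhat} are smaller than any power of $1/n$.
\end{proof}

\subsection{Reduction to a bound on high frequencies}

From now on we are in the diagonal or the off-diagonal case. Let $\chi$ be a smooth function supported in a compact interval $J\subset\cE$, and put
\[
f_n(t)=\int\chi(x)e^{\ii tx}\,d\EE\mu_n(x).
\]

\begin{proposition}
\label{prop:high}
For all $\varepsilon,D>0$ there is $C$ such that $|f_n(t)|\leq C|t|^{-D}$ whenever $|t|\geq n^\varepsilon$.
\end{proposition}

Let us deduce Theorem \ref{thm:main}. Define the tempered distributions $\nu_j$ by \eqref{eq:nuhat}, and let $\varphi_j$ be the Fourier transform of $\chi\nu_j$. Multiplication by $\chi$ acts on Fourier transforms as convolution with a Schwartz function, so Proposition \ref{prop:low} gives
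\begin{equation}
\label{eq:lowchi}
\Big|f_n(t)-\sum_{j\leq r}n^{-j}\varphi_j(t)\Big|\leq C(1+|t|)^{8r+8}n^{-r-1}\qquad(r\geq0).
\end{equation}
In particular
\[
|\varphi_r(t)|\leq n^r|f_n(t)|+\sum_{j<r}n^{r-j}|\varphi_j(t)|+C(1+|t|)^{8r+8}n^{-1}.
\]
Take $n=\lfloor|t|^A\rfloor$, with $A$ arbitrarily large, and apply Proposition \ref{prop:high} with $\varepsilon=1/A$. By induction on $r$, each $\varphi_r$ decays faster than any power. So does each $f_n$. Thus $\chi\nu_r$ and $\chi\EE\mu_n$ are smooth functions.

Now take $\varepsilon=1/(8r+m+10)$ and integrate the left side of \eqref{eq:lowchi} against $(1+|t|)^m\,dt$. The range $|t|\leq n^\varepsilon$ contributes $O(n^{-r})$ by \eqref{eq:lowchi}. The range $|t|\geq n^\varepsilon$ contributes $O(n^{-r})$ by Proposition \ref{prop:high} and the decay of the $\varphi_j$. Fourier inversion gives \eqref{eq:main} on any interval where $\chi=1$.

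The rest of this section proves Proposition \ref{prop:high}.

\subsection{Consequences of regularity}

In the off-diagonal case we assume, here and in Section \ref{sec:local}, that $J\subset(0,\infty)$. Negative energies are reached by changing $W$ into $-W$. To treat the two cases together we write
\[
z\oplus s=z+s\quad\text{(diagonal case)},\qquad z\oplus s=ze^s\quad\text{(off-diagonal case)}.
\]
The \emph{regular entries} are the $V_i$ in the first case and the $W_{i,j}$ in the second. If every regular entry $Z$ is replaced by $Z\oplus s$, with $s$ real, every eigenvalue $\lambda$ is replaced by $\lambda\oplus s$.

This operation is a translation in the coordinate $x=V$ or $x=\log|W|$. In the second case the phase $W/|W|$ is an additional coordinate, which never moves. In these coordinates $Z$ has a positive smooth density $p$, and regularity gives
\begin{equation}
\label{eq:score}
|\partial_x^mp|\leq C_m(1+|Z|)^{C_m}\,p\qquad(m\geq0).
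\end{equation}
Differentiating the joint density of the regular entries, we find that the $m$-th derivative of $s\mapsto\int\psi(\lambda\oplus s)\,d\EE\mu_n(\lambda)$ is at most $C_mn^{2m}\|\psi\|_\infty$. This use of a common shift is standard, see \cite{DKM}. It follows that $|f_n(t)|\leq C_m(n^2/|t|)^m$, which settles the range $|t|\geq n^4$. It remains to prove that, for all $\varepsilon$ and $D$,
\begin{equation}
\label{eq:goal}
\sup_{|t|\geq n^\varepsilon}|f_n(t)|=O(n^{-D}).
\end{equation}

We may give the regular entries a small Gaussian part. This is the reverse heat flow of \cite{EPRSY}. The letter $\gamma$, with or without an index, denotes a standard Gaussian variable.

\begin{lemma}
\label{lem:heat}
Fix $k\geq1$. For small $\tau>0$ there is a variable $Z_\tau$, independent of $\gamma$, such that the laws of $Z$ and $Z_\tau\oplus\tau\gamma$ are within $C\tau^{2k}$ in total variation. As $\tau\to0$, the moments of $Z_\tau$ stay bounded, and the density of $Z_\tau\oplus\tau\gamma$ stays bounded below when $x$ ranges over a fixed compact set.
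\end{lemma}

\begin{proof}
Put $p_u=\sum_{j<k}(-u)^j\partial_x^{2j}p/j!$. Then
\[
\frac{d}{du}\,e^{u\partial_x^2}p_u=\frac{(-u)^{k-1}}{(k-1)!}\,e^{u\partial_x^2}\partial_x^{2k}p,
\]
so $\|e^{u\partial_x^2}p_u-p\|_{L^1}\leq Cu^k$. Take $u=\tau^2/2$. By \eqref{eq:score}, $|p_u/p-1|\leq C\tau^2(1+|Z|)^C$. The set where this bound exceeds $1/2$ has mass smaller than any power of $\tau$, both for $p$ and for $|p_u|$. The normalized restriction of $p_u$ to the complement of this set is the density of $Z_\tau$.
\end{proof}

A \emph{twig} is a tree with two vertices. When a twig is joined to another vertex by one edge, eliminating it by the Schur complement formula at the real energy $E$ produces at this vertex the term
\[
M=\frac{|W|^2}{V-E-|W'|^2/(V'-E)},
\]
where $V,V',W,W'$ are independent entries. Two twigs are enough to produce a Cauchy component.

\begin{lemma}
\label{lem:twig}
Let $M_1,M_2$ be independent copies of $M$. For all $E\in J$, the law of $M_1+M_2$ dominates $a\,dx/(1+x^2)$. This holds for the original entries and, uniformly in small $\tau$, for the entries modified by Lemma \ref{lem:heat}.
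\end{lemma}

\begin{proof}
The law of the denominator of $M$ dominates $a\,dx$ on $[-a,a]$. In the diagonal case this is due to $V$, since $|W'|^2/(V'-E)$ lies in a fixed compact set with probability at least $a$. In the off-diagonal case the denominator is $|W'|^2/E-E$, and the claim is clear. Hence the law of $M$ dominates $a\,dx/x^2$ on $\{|x|\geq C\}$. To bound the convolution from below at $x$, restrict $M_1$ to $C\leq|M_1|\leq2C$, with sign opposite to that of $x$.
\end{proof}

\subsection{Making the twigs independent}

Let $n$ be large, and put $L=\lfloor n^{\varepsilon/21}\rfloor$ and $\tau=1/L$. Until the end of Section \ref{sec:main} all regular entries have the law of $Z_\tau\oplus\tau\gamma$. This changes $f_n$ by at most $Cn^2L^{-2k}$, which is $O(n^{-D})$ for $k$ large enough. We call \emph{negligible} a quantity smaller than any power of $1/n$.

A \emph{decorated graph} is built as follows. Its \emph{core} is a deterministic graph with at most $n$ vertices and degrees at most $L$. To each vertex $i$ of the core we join deterministic trees, with at most $3L$ vertices in total, and a random number $N_i\leq L$ of twigs. Each tree or twig is joined by one edge. The $N_i$ are independent and $\PP(N_i=2)\geq a$. Vertices and edges carry independent entries, which define a Hermitian matrix.

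\begin{lemma}
\label{lem:key}
Let $F(E)$ be the expected number of eigenvalues smaller than $E$ for a decorated graph, or for a fixed tree with at most $3L$ vertices. Then $|F^{(m)}|\leq C_m\,nL^{20m+1}$ on $J$ for every $m\geq0$.
\end{lemma}

The proof is in the next subsection. Integration by parts shows that, for these graphs,
\begin{equation}
\label{eq:negl}
\Big|\int\chi(x)e^{\ii tx}\,dF(x)\Big|\leq C_m\,nL^{21-m}\qquad\text{if }|t|\geq L^{21},
\end{equation}
which is negligible. To prove \eqref{eq:goal} we write the Erd\H{o}s--R\'enyi graph, up to small trees and negligible errors, as a signed mixture of decorated graphs of total variation $O(n)$.

\subsubsection*{Pruning.}

Let $B=\{1,\dots,\lfloor n/(2c+2)\rfloor\}$. Delete repeatedly the vertices of $B$ of degree at most one, and call core what remains. A given set $\cC$ containing the complement of $B$ is the core if and only if:
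\begin{enumerate}
\item each vertex of $\cC\cap B$ has at least two neighbors in $\cC$;
\item the complement of $\cC$ induces a forest, each tree of which is joined to $\cC$ by at most one edge.
\end{enumerate}
Indeed, such a forest is entirely deleted, while a cycle, or a path joined to $\cC$ at both ends, would survive.

We condition on $\cC$, on the graphs induced on $\cC$ and on its complement, and on the edges between $\cC$ and those trees of the forest that are not twigs. Let $n_2$ be the number of twigs in the forest. By the characterization above, the twigs are then joined to the core independently, each with probability
\[
p_0=\frac{2c|\cC|}{n-c+2c|\cC|}\in[a,1-a]
\]
and at a uniform vertex of $\cC$. We have used $|\cC|\geq n/2$.

Outside an event of negligible probability, the revealed degrees and the sizes of the trees are at most $\sqrt L$, and $n_2\geq an$. For the sizes, note that the graph induced on $B$ has mean degree at most $1/2$, so its components have exponential tails. For $n_2$, note that isolated edges inside $B$ are twigs. Their number has mean of order $n$ and changes by at most $2$ when one edge is switched. The edge exposure martingale thus has bounded increments and total conditional variance $O(n)$, and Freedman's inequality applies. We assume that these three properties hold. The trees not joined to $\cC$ are covered by \eqref{eq:negl}.

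\subsubsection*{Deconvolution.}

Let $\Phi(l)$ be the expectation of $\Tr\chi(X)e^{\ii tX}$ for the graph made of the core, of the revealed trees joined to it, and of $l$ twigs joined at independent uniform vertices. We have $|\Phi(l)|\leq C(n+l)$, and we must bound the average of $\Phi$ under the binomial law with parameters $n_2$ and $p_0$. Put $\lambda=n_2p_0(1-p_0)$ and
\[
\beta(x)=\sum_{l\geq0}\beta_lx^l=\big(1+p_0(x-1)\big)^{n_2}e^{-\lambda(x-1)}.
\]
Since $|1+p_0(e^{\ii\phi}-1)|^2=1-2p_0(1-p_0)(1-\cos\phi)$, we have $|\beta|\leq1$ on the unit circle. Also $|\beta|\leq e^{2n}$ on the circle of radius $2$. Therefore $|\beta_l|\leq\min(1,e^{2n}2^{-l})$. Comparing generating functions, the binomial average of $\Phi$ equals
\[
\sum_{l\geq0}\beta_l\,\EE\,\Phi(l+N),\qquad N\text{ a Poisson variable with mean }\lambda.
\]
The terms $l>6n$ have a negligible sum. If $l\leq6n$, then outside an event of negligible probability no vertex receives more than $L$ of the first $l$ twigs, and we condition on their positions. The $N$ other twigs give independent Poisson numbers $N_i$, with mean $\lambda/|\cC|\in[a,1]$. We condition each $N_i$ to be at most $L$, at a negligible cost. The result is a decorated graph. By \eqref{eq:negl}, the terms $l\leq6n$ are uniformly negligible, and \eqref{eq:goal} follows.

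\subsection{Crossing the real line}

We now prove Lemma \ref{lem:key}. Put $\delta=L^{-3}$. Comparing covariance matrices gives the following fact for $L\geq6$.
\begin{quote}
$(*)$ A vector of at most $6L$ independent centered Gaussian variables, with variances at least $L^{-4}$, has the law of the sum of $\delta\gamma\,(1,\dots,1)$ and of an independent Gaussian vector.
\end{quote}
For a tree, apply $(*)$ to the Gaussian parts of the regular entries. Its eigenvalues take the form $\tilde\lambda\oplus\delta\gamma$, with $\gamma$ independent of $\tilde\lambda$. Each of them contributes at most $C_m\delta^{-m}$ to $|F^{(m)}|$ on $J$. This proves the lemma for trees. We turn to a decorated graph, with matrix $X$ and a core of $d\leq n$ vertices.

\subsubsection*{Step 1: eliminating the trees.}

For a Hermitian matrix $A$ of size $d$ and $y\in\HH^d$, the eigenvalues of $(A-\diag y)^{-1}$ lie in $\HH$. With the principal logarithm, put
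\[
u_A(y)=\frac1\pi\im\Tr\log\big((A-\diag y)^{-1}\big)\in[0,d].
\]
This is the imaginary part of a holomorphic function. At almost every real point $x$ it has a boundary value $u_A(x)$, the number of negative eigenvalues of $A-\diag x$. Applying Poisson's formula in each variable to $u_A(\cdot+\ii\eta\mathbf 1)$ and letting $\eta\to0$, we get
\begin{equation}
\label{eq:poisson}
u_A(y)=\int_{\RR^d}u_A(x)\prod_i\frac{\im y_i}{\pi|x_i-y_i|^2}\,dx.
\end{equation}

In the diagonal case, put $\sigma=0$ and let $A$ be the off-diagonal part of the matrix of the core. In the off-diagonal case, put $\sigma=L^{-2}$ and take independent $\gamma_i$ indexed by the core. The vector $(\sigma(\gamma_i+\gamma_j)/2)$, indexed by the edges of the core, has covariance at most $\sigma^2L/2\leq\tau^2$ times the identity. We may therefore realize the entries of the core as $e^{\sigma(\gamma_i+\gamma_j)/2}A_{i,j}$, with $A$ independent of the $\gamma_i$.

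For a tree or twig $T$ joined to the core, let $X_T$ be its matrix and $W_T$ the weight of the joining edge. Let $G_T(z)$ be the diagonal entry of $(X_T-z)^{-1}$ at the end of this edge. Define
\[
Y_i(z)=e^{-\sigma\gamma_i}\Big(z-V_i+\sum_{T\text{ joined to }i}|W_T|^2G_T(z)\Big).
\]
These functions map $\HH$ holomorphically into $\HH$. They are independent of each other and of $A$. By the Schur complement formula, $\det(X-z)$ is a positive multiple of $\det(A-\diag Y(z))\prod_T\det(X_T-z)$. Taking arguments,
\begin{equation}
\label{eq:schur}
u_X(z\mathbf 1)=u_A(Y(z))+\sum_Tu_{X_T}(z\mathbf 1).
\end{equation}
There is no additive constant, because both sides tend to half the size of $X$ as $z\to\ii\infty$.

\subsubsection*{Step 2: continuing the law of $Y_i$.}

For $y\in\HH$ put $\langle y\rangle=(1+|y|^2)/\im y$. This is twice the hyperbolic cosine of the hyperbolic distance from $y$ to $\ii$, and $|y|\leq\langle y\rangle$. By the Schwarz--Pick lemma, every holomorphic $h:\HH\to\HH$ satisfies
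\begin{equation}
\label{eq:pick}
|h(y)|\leq\langle h(\ii)\rangle\,\langle y\rangle.
\end{equation}
For real $x$, the map
\begin{equation}
\label{eq:rot}
R_x(y)=-x+\frac{1+x^2}{x-y}
\end{equation}
is an automorphism of $\HH$ that fixes $\ii$, so it preserves $\langle\cdot\rangle$. For $z\in\HH$ put
\[
K_i(z,x)=\EE\,R_x(Y_i(z)),\qquad q_i(z,x)=\frac{\im K_i(z,x)}{\pi(1+x^2)}=\EE\,\frac{\im Y_i(z)}{\pi|x-Y_i(z)|^2}.
\]

Given $N_i$, consider the Gaussian parts of the regular entries appearing in $Y_i$, together with $\sigma\gamma_i$ in the off-diagonal case. There are at most $6L$ of them. Adding $s$ to all of them turns $Y_i(z)$ into $Y_i(z\oplus(-s))$. By $(*)$ we can write $Y_i(z)=\tilde Y(z\oplus\delta\gamma)$, where $\tilde Y$ is independent of $\gamma$ and has the same form as $Y_i$, with smaller Gaussian parts. Since $|G_T(\ii)|\leq1$ and the entries have bounded moments, $\EE\langle\tilde Y(\ii)\rangle\leq CL^2$.

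Fix $E\in J$. For $z\in\HH$ close to $E$, shift the contour of the integral over $\gamma$ by $\ii$, as \eqref{eq:pick} allows:
\[
K_i(z,x)=\EE\Big[e^{1/2-\ii\gamma}\,R_x\Big(\tilde Y\big(z\oplus\delta(\gamma+\ii)\big)\Big)\Big].
\]
On the whole disc $|z-E|<a\delta$, the point $y=z\oplus\delta(\gamma+\ii)$ lies in $\HH$ and $\langle y\rangle\leq Ce^{|\gamma|}/\delta$. By \eqref{eq:pick} applied to $R_x\circ\tilde Y$, the function $K_i(\cdot,x)$ extends holomorphically to this disc, with
\begin{equation}
\label{eq:Kbound}
|K_i(z,x)|\leq CL^5\qquad\text{for all }x\in\RR.
\end{equation}
We use this extension to define $q_i(z,x)$ on the disc.

\subsubsection*{Step 3: the continuation is a probability density.}

A given energy in $\cE$ is almost surely not an eigenvalue of $X$ or of any $X_T$, because of the Gaussian parts. Letting $z\to E$ from $\HH$, we see that $q_i(E,\cdot)$ is the density of the real variable $Y_i(E)$.

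Let $Y^0$ be $Y_i(E)$ without the terms of the $N_i$ twigs. Step 2 also applies when these twigs are absent, so $Y^0$ has density at most $CL^5/(1+x^2)$. With probability at least $1/2$ we thus have $|Y^0|\leq CL^5$ and $e^{-\sigma\gamma_i}\in[1/2,2]$. On the independent event $N_i=2$,
\[
Y_i(E)=Y^0+e^{-\sigma\gamma_i}(M_1+M_2).
\]
Lemma \ref{lem:twig} and the inequality $1+(x-y)^2\leq2(1+x^2)(1+y^2)$ give $\im K_i(E,x)\geq aL^{-10}$ for almost every $x$. By \eqref{eq:Kbound} and Cauchy's estimate, $|\partial_zK_i|\leq CL^8$ on the disc of half the radius. Hence, for $L$ large,
\[
q_i(z,\cdot)\geq0\qquad\text{on the disc }\Delta=\{|z-E|<L^{-20}\}.
\]
The integral $\int q_i(z,x)\,dx$ is harmonic in $z$ and equals $1$ on $\Delta\cap\HH$, so it equals $1$ on $\Delta$.

\subsubsection*{Step 4: conclusion.}

For $z\in\Delta$ put
\[
\Theta(z)=\int_{\RR^d}\EE[u_A(x)]\prod_iq_i(z,x_i)\,dx.
\]
By Step 3, $0\leq\Theta\leq n$. By \eqref{eq:Kbound}, each $z\mapsto q_i(z,\cdot)$ is real analytic with values in $L^1(\RR)$, so $\Theta$ is real analytic. On $\Delta\cap\HH$, independence and \eqref{eq:poisson} give $\Theta(z)=\EE\,u_A(Y(z))$, which is harmonic. Therefore $\Theta$ is harmonic on all of $\Delta$, and its derivatives of order $m$ at $E$ are at most $C_mnL^{20m}$.

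Take expectations in \eqref{eq:schur} and let $z$ tend to the real line. Near $E$, the function $F$ is the sum of $\Theta$ and of the expected counting functions of the trees. The latter have at most $5nL$ eigenvalues in total, and contribute at most $C_mnL^{3m+1}$ to $|F^{(m)}|$. This proves Lemma \ref{lem:key}, hence Proposition \ref{prop:high} and Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:local}}
\label{sec:local}

We return to the original entries. Let $z=E+\ii\eta$ with $E\in J$ and $0<\eta\leq1$. All constants are uniform in $z$. We show that the conditional mean of a diagonal entry of the resolvent, given the matrix outside a large ball, is almost deterministic.

\subsection{Averaging over a finite tree}

Let $\mathbf Z=(Z_1,\dots,Z_b)$ be independent regular entries, each with a speed $1$ or $1/2$. We write $\mathbf Z\oplus s$ for the vector in which each entry is moved by $s$ times its speed.

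\begin{lemma}
\label{lem:av}
Let $\Psi(\mathbf Z,\zeta)$ be holomorphic in $\zeta\in\HH$ and polynomially bounded in $\mathbf Z$, locally uniformly in $\zeta$. Assume that $\Psi(\mathbf Z\oplus s,\zeta\oplus s)=\Psi(\mathbf Z,\zeta)$ for real $s$. Then, with $C$ independent of $b$ and $\Psi$,
\[
|\EE\,\Psi(\mathbf Z,z)|\leq C\sup_{0<y\leq1}y^3\,\EE\Big[\Big(1+b+\sum_k|Z_k|\Big)^{C}\,|\Psi(\mathbf Z,z\oplus\ii y)|\Big].
\]
\end{lemma}

\begin{proof}
The function $\phi(s)=\EE\,\Psi(\mathbf Z,z\oplus s)$ is holomorphic near the segment $[0,\ii]$. For real $s$ we have $\phi(s+\ii y)=\EE\,\Psi(\mathbf Z\oplus(-s),z\oplus\ii y)$. Differentiating the density of $\mathbf Z$ and using \eqref{eq:score}, we bound $|\phi^{(m)}(\ii y)|$ for $m\leq4$ by $C$ times the expectation in the statement. Now expand $\phi(0)$ around $\ii$ to third order. The integral remainder is at most $\int_0^1y^3|\phi^{(4)}(\ii y)|\,dy$.
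\end{proof}

Note that $\im(z\oplus\ii y)\geq ay$ and $|z\oplus\ii y|\leq C$ for $0<y\leq1$.

Let $T$ be a Galton--Watson tree with Poisson offspring of mean $c$ and root $o$, cut at generation $\ell\geq1$. Its number of vertices $b$ satisfies $\EE\,b^k\leq C_k^\ell$ for every $k$. The vertices of generation $\ell$ form the boundary, and the other ones form the interior. We put independent entries on the edges and on the interior vertices. Let $X_T$ be the matrix of the interior, and $\mathsf W$ the rectangular matrix of the weights between the interior and the boundary. For a matrix $\Gamma$ indexed by the boundary with $\im\Gamma=(\Gamma-\Gamma^*)/2\ii\geq0$, put
\[
G(\zeta,\Gamma)=\big(X_T-\zeta-\mathsf W\,\Gamma\,\mathsf W^*\big)^{-1}_{o,o}.
\]
In the diagonal case $G$ has the invariance of Lemma \ref{lem:av}, with all speeds equal to $1$. In the off-diagonal case $\zeta G$ has it, with speed $1/2$ for the entries of $\mathsf W$ and speed $1$ for the others. Moreover
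\[
|G(\zeta,\Gamma)|\leq\frac1{\im\zeta},\qquad|G(\zeta,\Gamma)-G(\zeta,\Gamma')|\leq\frac{\|\mathsf W\|^2\|\Gamma-\Gamma'\|}{(\im\zeta)^2}.
\]
Writing $\EE_T$ for the expectation over the entries when the tree is fixed, Lemma \ref{lem:av} gives
\begin{equation}
\label{eq:wegner}
|\EE_T\,G(z,\Gamma)|\leq Cb^C,\qquad|\EE_T\,G(z,\Gamma)-\EE_T\,G(z,\Gamma')|\leq Cb^C\|\Gamma-\Gamma'\|.
\end{equation}

\subsection{The recursion forgets its boundary condition}

Let $\theta$ be a probability measure on $\HH\cup\RR$. Put
\[
G^\theta=\Big(V-z-\sum_{k=1}^NS_k\Big)^{-1},
\]
where $N$ is Poisson with mean $c$, the $S_k$ have law $\theta$, and all variables are independent. Let $\cT\theta$ be the law of $|W|^2G^\theta$, with $W$ independent. Then $G^{\cT^\ell\theta}$ has the law of $G(z,\Gamma)$ on the tree cut at generation $\ell$, when $\Gamma$ is diagonal with independent entries distributed as $G^\theta$. In particular $h(\theta)=\EE\,G^{\cT\theta}$ satisfies $|h(\theta)|\leq C$ by \eqref{eq:wegner}.

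\begin{proposition}
\label{prop:forget}
For all $\theta,\theta'$ and $k\geq0$, we have $|h(\cT^k\theta)-h(\cT^k\theta')|\leq Ce^{-ak}$.
\end{proposition}

\begin{proof}
Realize $\cT^4\theta$ as the law of $S=|W_0|^2G(z,\Gamma)$, with $\ell=3$, $\Gamma$ diagonal and $W_0$ an additional weight. Put $S^0=|W_0|^2/(V_o-z)$ and, for real $x\neq0$,
\[
H_\theta(x)=\EE\Big[\frac1{x-S}-\frac1{x-S^0}\Big],\quad q^0(x)=\EE\,\im\frac1{x-S^0},\quad\varrho(x)=\EE\,\frac{|W|^2}{x^2+|W|^4}.
\]
The function $\varrho$ is integrable and $\varrho(x)\geq a/(1+x^2)$. We claim that there are constants $0<a_0\leq A_0$ such that, for all $\theta$ and almost everywhere,
\begin{equation}
\label{eq:inside}
|H_\theta|\leq A_0\,\varrho,\qquad q^0+\im H_\theta\geq a_0\,\varrho.
\end{equation}

\emph{Upper bound.} Freeze $\Gamma$, and regard $S$ and $S^0$ as functions of the energy $\zeta$. Both have the invariance of Lemma \ref{lem:av}, if $W_0$ is given speed $1/2$ in the off-diagonal case. For $w>0$ and $G\in\HH$, formula \eqref{eq:rot} gives
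\[
\Big|\frac1{x-wG}-\frac1{x-\ii w}\Big|=\frac{w}{x^2+w^2}\,|R_{x/w}(G)-\ii|\leq\frac{2w\,\langle G\rangle}{x^2+w^2}.
\]
We use this for $S$ and for $S^0$, with $w=|W_0|^2$. The children of the root are interior vertices, so at $\zeta=z\oplus\ii y$ the resolvents of their subtrees are at most $C/y$. If $W_k$ are the weights of the edges at the root, then
\[
\langle G\rangle=\langle-1/G\rangle\leq Cy^{-3}\Big(1+|V_o|+\sum_k|W_k|^2\Big)^2,
\]
and the same bound holds for $1/(V_o-\zeta)$. Lemma \ref{lem:av} yields
\[
|H_\theta(x)|\leq C\,\EE\Big[(1+|W_0|)^C\frac{|W_0|^2}{x^2+|W_0|^4}\Big].
\]
The event $|W_0|\leq1$ contributes at most $C\varrho(x)$, and its complement at most $C/(1+x^2)$.

\emph{Lower bound.} The function $(q^0+\im H_\theta)/\pi$ is the expected Poisson kernel at the point $S$. With a fixed positive probability the tree consists of the root and of two twigs, and has no boundary. Consider this tree at a real energy $E'$ in a slightly larger interval $J'\subset\cE$. By Lemma \ref{lem:twig}, the law of $-1/G=E'-V_o+M_1+M_2$ dominates $a\,dx/(1+x^2)$. So does the law of $G$, and hence the law of $S(E')$ dominates $a\varrho(x)\,dx$. If $\phi\geq0$ is bounded and continuous on $\RR$ and is extended harmonically to $\HH$, then
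\[
\EE\,\phi(S(z))\geq\int_{J'}\frac{\eta}{\pi|E'-z|^2}\,\EE\,\phi(S(E'))\,dE'\geq a\int\phi\varrho.
\]
This proves \eqref{eq:inside}.

\emph{Holomorphy.} Put $\widehat\theta(v)=\int e^{\ii vs}\,d\theta(s)$ for $v\geq0$. We have $|G^\theta|\leq1/\eta$ and
\[
\EE\,(G^\theta)^k=\frac{\ii^k}{(k-1)!}\int_0^\infty v^{k-1}\,\EE\big[e^{\ii v(z-V)}\big]\,e^{c(\widehat\theta(v)-1)}\,dv\qquad(k\geq1).
\]
Expanding $e^{\ii v|W|^2G^\theta}$ for fixed $W$, we see that $\widehat{\cT\theta}$ and $h(\theta)$ depend only on $\widehat\theta$. We also see that if $\widehat\theta(v)$ is holomorphic in a parameter for each $v\geq0$, then so are $\widehat{\cT\theta}(v)$ and $h(\theta)$.

Let $\mathcal B$ be the complex Banach space of measurable functions $H$ on $\RR$ such that $\|H\|=\|H/\varrho\|_{L^\infty}$ is finite and $\int H(x)e^{-\ii vx}\,dx=0$ for all $v\geq0$. Consider the convex sets
\begin{align*}
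\Omega&=\big\{H\in\mathcal B:\ \|H\|<2A_0,\ \operatorname{ess\,inf}\,(q^0+\im H)/\varrho>0\big\},\\
\Omega_0&=\big\{H\in\mathcal B:\ \|H\|\leq A_0,\ q^0+\im H\geq a_0\varrho\big\}.
\end{align*}
The set $\Omega$ is open and contains the open ball of radius $a_0$ around each point of $\Omega_0$. For $H\in\Omega$, the measure $\theta_H=\pi^{-1}(q^0+\im H)\,dx$ is a probability measure, and
\[
\widehat{\theta_H}(v)=\EE\,e^{\ii vS^0}+\frac1{2\pi\ii}\int H(x)e^{\ii vx}\,dx\qquad(v\geq0)
\]
is a complex affine function of $H$. By the residue theorem $H_\theta\in\mathcal B$, and $\theta_{H_\theta}$ has the same transform as $\cT^4\theta$.

By \eqref{eq:inside}, the map $\mathcal F(H)=H_{\theta_H}$ sends $\Omega$ into $\Omega_0$. The integral of $\mathcal F(H)$ against any trigonometric polynomial is holomorphic in $H$. These polynomials are dense in $L^1(\varrho\,dx)$ and $\mathcal F$ is bounded, so $\mathcal F$ is holomorphic.

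\emph{Contraction.} We follow the proof of the Earle--Hamilton theorem \cite{EH}. For $H\in\Omega$ and $\dot H\in\mathcal B$, let $\alpha(H,\dot H)$ be the supremum of $|Df(H)\dot H|$ over holomorphic functions $f$ on $\Omega$ with $|f|\leq1$. Cauchy's estimate gives $\alpha(H,\dot H)\leq\|\dot H\|/a_0$ for $H\in\Omega_0$. With $\epsilon=a_0/(3A_0)$, the map $\mathcal F+\epsilon(\mathcal F-\mathcal F(H))$ still sends $\Omega$ into $\Omega$, and it sends $H$ to $\mathcal F(H)$. Composing with it, we get
\[
(1+\epsilon)\,\alpha\big(\mathcal F(H),D\mathcal F(H)\dot H\big)\leq\alpha(H,\dot H).
\]
Iterate this inequality and integrate along a segment of $\Omega_0$. For the bounded holomorphic function $f(H)=h(\theta_H)$, the oscillation of $f\circ\mathcal F^k$ on $\Omega_0$ is thus at most $C(1+\epsilon)^{-k}$. Since $f(\mathcal F^k(H_\theta))=h(\cT^{4k+4}\theta)$ for every $\theta$, the proposition follows.
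\end{proof}

\subsection{From the tree to the matrix}

Assume $n\eta\geq1$ and put $s_n=s_n(z)=\frac1n\im\Tr(X-z)^{-1}$. By Theorem \ref{thm:main}, $\EE s_n\leq C$. We claim that
\begin{equation}
\label{eq:conc}
\EE|s_n-\EE s_n|\leq C(n\eta)^{-a}.
\end{equation}
Fix $\ell\geq2$, and put $s_*=\im h(\cT^{\ell-2}\delta_0)$ and $\psi(u)=\max(-1,\min(1,u))$. By exchangeability,
\begin{equation}
\label{eq:exch}
\EE\big[(s_n-s_*)\psi(s_n-s_*)\big]=\EE\big[\big(\im(X-z)^{-1}_{1,1}-s_*\big)\,\psi(s_n-s_*)\big].
\end{equation}
We use interlacing to make the second factor independent of the neighborhood of the vertex $1$, in the spirit of \cite{CGK}.

Take the tree $T$ cut at generation $\ell$, an independent copy $X'$ of $X$, and independent uniform labels $x_k\in\{1,\dots,n\}$ for the boundary vertices. Let $X''$ be $X'$ with its last $b_0$ rows and columns removed, where $b_0\leq b$ is the number of interior vertices. Glue the boundary of $T$ to the graph of $X''$ at the labels $x_k$. The usual breadth-first exploration couples this rooted weighted graph with that of $X$ rooted at $1$. It reveals only the edges at interior vertices, and each step departs from the Poisson branching with probability at most $C/n$ times the current number of vertices. The coupling fails, or the labels are repeated or removed, with probability at most $C\,\EE b^2/n\leq C^\ell/n$. This event costs at most $C^\ell/(n\eta)$ in \eqref{eq:exch}.

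Let $G'=(X'-z)^{-1}$ and $s_n'=\frac1n\im\Tr G'$. Let $G''$ be $(X''-z)^{-1}$ extended by zeros to size $n$, and put
\[
\Gamma''=\big(G''_{x_k,x_l}\big)_{k,l},\qquad\Gamma'=\diag\big(G'_{x_k,x_k}\big)_k.
\]
When the coupling succeeds, $(X-z)^{-1}_{1,1}=G(z,\Gamma'')$, and $|s_n-s_n'|\leq Cb/(n\eta)$ by interlacing. By the first bound in \eqref{eq:wegner} and the positivity of $\im G$, the right side of \eqref{eq:exch} equals
\begin{equation}
\label{eq:dec}
\EE\big[\big(\im G(z,\Gamma'')-s_*\big)\,\psi(s_n'-s_*)\big]+O\Big(\frac{C^\ell}{n\eta}\Big).
\end{equation}
The matrix $G'-G''$ has rank at most $b$ and norm at most $2/\eta$. So the average modulus of its diagonal entries, and that of all its entries, are at most $2b/(n\eta)$. Moreover $n^{-2}\sum_{i,j}|G'_{i,j}|^2=s_n'/(n\eta)$. Given the tree, $\|\Gamma''-\Gamma'\|$ therefore has expectation at most $Cb^3(n\eta)^{-1/2}$. By the second bound in \eqref{eq:wegner}, we may replace $\Gamma''$ by $\Gamma'$ in \eqref{eq:dec} at a cost $C^\ell(n\eta)^{-1/2}$.

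Given $X'$, the diagonal entries of $\Gamma'$ are independent and identically distributed. The conditional mean of $G(z,\Gamma')$ is then $h(\cT^{\ell-2}\theta)$, where $\theta$ is the conditional law of $|W|^2G'_{x,x}$ for a uniform label $x$. Proposition \ref{prop:forget} gives
\[
\EE\min\big(|s_n-s_*|,|s_n-s_*|^2\big)\leq Ce^{-a\ell}+C^\ell(n\eta)^{-1/2}.
\]
We choose $\ell-2$ to be the integer part of a small multiple of $\log(n\eta)$. By the Cauchy--Schwarz inequality $\EE|s_n-s_*|\leq C(n\eta)^{-a}$, and \eqref{eq:conc} follows.

\bigskip

Finally, let $I\subset J$. If $n|I|\leq C$, Theorem \ref{thm:local} follows from the boundedness of $\rho_n$ and $\nu_0$ on $J$. Otherwise take $\eta=(|I|/n)^{1/2}$, so that $\eta\leq1$ and $n\eta=|I|/\eta=(n|I|)^{1/2}$. We have
\[
\mu_n(I)-\frac1\pi\int_Is_n(E+\ii\eta)\,dE=\int\phi\,d\mu_n,\qquad\phi(x)=\mathbf 1_I(x)-\frac1\pi\int_I\frac{\eta\,dE}{(x-E)^2+\eta^2}.
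\]
The $L^1$ norm of $\phi$ is at most $C\eta\log(|I|/\eta)$, and $|\phi|\leq C\eta|I|$ outside a compact neighborhood of $J$ in $\cE$. On this neighborhood $\rho_n$ is bounded uniformly in $n$. Hence $\EE\int|\phi|\,d\mu_n\leq C|I|(n|I|)^{-1/3}$. Together with \eqref{eq:conc} this gives
\[
\EE\big|\mu_n(I)-\EE\mu_n(I)\big|\leq C|I|\,(n|I|)^{-a}.
\]
By Theorem \ref{thm:main}, $\EE\mu_n(I)=\int_I\nu_0+O(|I|/n)$, and Theorem \ref{thm:local} is proved. \qed

\end{document}
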